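\documentclass[]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}

\begin{document}
\title{Group Testing with Pools of Size Two:\\ Exact Values outside a Critical Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of $n$ items is known to contain $d\ge 1$ defective items and $m=n-d\ge 2$ pure ones. Let $M^{[2]}(d,n)$ be the worst-case number of tests that an optimal sequential algorithm needs to identify the defective items, when every test is applied to exactly two items. Cariolaro, Shen and Zhang computed this number for $d\le 2$ and for $m=2$, and conjectured a formula for $3\le d\le\lfloor n/2\rfloor-1$.

We determine $M^{[2]}(d,n)$ exactly, in terms of Tur\'an numbers, whenever $m^3\ge 2n^2$ or $m^3\le d^2/2$. This covers all but $O(n^{2/3})$ values of $d$. The two ranges obey different formulas. In the window between them we determine $M^{[2]}(d,n)$ up to an additive error $O(n^{1/3})$, and deduce that the constants $2$ and $1/2$ are best possible. For $d<n/2$ the value is $\lfloor (n+3d)/2\rfloor-1$, so the conjectured formula holds only when $d=3$, or $d=4$ and $n$ is even.
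\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman \cite{Dorfman}; the standard reference for its combinatorial version is \cite{DH}. Among $n$ items exactly $d$ are defective and the others are pure. A test on a set of items is positive if the set contains a defective item, and negative otherwise. A sequential algorithm chooses each test after seeing the earlier outcomes, and has to identify all the defective items.

Cariolaro, Shen and Zhang \cite{CSZ} required every tested set to have exactly $k$ items, and wrote $M^{[k]}(d,n)$ for the least number of tests that suffices in the worst case. For $k=2$ they found
\[
M^{[2]}(1,n)=\lceil n/2\rceil\ \ (n\ge3),\qquad
M^{[2]}(2,n)=\lfloor n/2\rfloor+2\ \ (n\ge5),
\]
and $M^{[2]}(n-2,n)=\binom n2-1$. For $3\le d\le\lfloor n/2\rfloor-1$ they proved the upper bound $\lceil n/2\rceil+2d-3$ and conjectured that it is exact.

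The closest other work concerns pools of \emph{bounded} size. Fischer, Klasner and Wegener \cite{FKW} studied pools of at most two items, and showed that these cannot improve on individual testing when $d\ge n/3$. Their algorithm uses about $(n+3d)/2$ tests (see also \cite{Aldridge}). Benevides, Gerbner, Palmer and Vu \cite{BGPV} gave bounds for pools of at most $k$ items, and noticed that ``at most two'' and ``exactly two'' lead to different answers for nonadaptive algorithms. For sequential algorithms the difference becomes large when pure items are scarce, because an item can be tested on its own only after a pure companion has been found. It is folklore that the cost of finding one pure pair is governed by Tur\'an's theorem. Finding all the pure items amounts to identifying a hidden complete subgraph of $K_n$ by single-edge queries, a search problem on graphs of the kind studied in \cite{Aigner}.

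Here we study $M^{[2]}(d,n)$ for all $d\ge1$ and $m=n-d\ge 2$. Let $T(a,r)$ be the number of edges in a disjoint union of $r$ cliques, as equal in size as possible, on $a$ vertices in all. Put
\[
A=2d+T(d,m-1),\qquad B=2d-1+T(d-1,m)+\lfloor m/2\rfloor .
\]
We shall prove that both $A$ and $B$ are lower bounds, and that
\[
M^{[2]}(d,n)=
\begin{cases}
B & \text{if } m^3\ge 2n^2 \text{ or } d<m,\\[2pt]
A & \text{if } m^3\le d^2/2,\\[2pt]
A+\frac12\left(\sqrt{2m}-\frac dm\right)^2+O(n^{1/3}) & \text{if } d^2/2<m^3<2n^2 .
\end{cases}
\]
The first two lines contain the values quoted above and settle the conjecture of \cite{CSZ} in every case.

The two formulas come from two adversaries. One withholds negative answers for as long as it can. The other concedes a negative answer while there is still room for $m+1$ pure items, and so forces the algorithm to confirm the pure items two at a time. They are equally strong when $m$ is about $n^{2/3}$. Near that point no algorithm can do its best against both, and the third line measures the loss. In this window we do not obtain the exact value in general, and we close with a conjecture for it.

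\section{Preliminary results}

Throughout, $V$ is the population, $d\ge 1$ and $m=n-d\ge2$. At any stage of an algorithm, a \emph{candidate} is an $m$-subset of $V$ which, taken as the set of pure items, agrees with all the outcomes so far. The problem is solved when only one candidate is left. We regard the positive tests as the edges of a graph on $V$. The candidates are then the independent $m$-sets of this graph that contain all the negative tests. Once a pure item is known, we can test any other item \emph{individually} by pairing the two.

For a graph $H$, we write $e(H)$ for the number of edges and $H[S]$ for the subgraph induced by $S$. The symbol $\binom x2$ stands for $x(x-1)/2$, which is nonnegative for every integer $x$. A \emph{partition} of $a$ into $r$ parts is a sequence of $r$ nonnegative integers $c_i$ with sum $a$. It is \emph{balanced} if any two parts differ by at most one, and in that case $\sum\binom{c_i}2=T(a,r)$.

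We use two classical results. By Tur\'an's theorem \cite{Turan}, a graph on $a$ vertices with no independent $(r+1)$-set has at least $T(a,r)$ edges. By K\"onig's theorem, the independence number and the matching number of a bipartite graph add up to its number of vertices.

The first proposition rests on a well-known property of unique maximum independent sets (see for instance \cite{Volkmann}).

\begin{prop}\label{unique}
Let $r\ge2$, let $H$ be a graph with exactly one independent $r$-set $I$, and let $D$ be the set of vertices outside $I$. Then
\[
e(H)\ge 2|D|+e(H[D])\ge 2|D|+T(|D|,r-1).
\]
\end{prop}
\begin{proof}
A vertex of $D$ with at most one neighbour in $I$ could be exchanged for a vertex of $I$, giving a second independent $r$-set. This proves the first inequality. The second is Tur\'an's theorem, since $D$ contains no independent $r$-set.
\end{proof}

\begin{prop}\label{swap}
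Let $\mathcal F$ be a nonempty family of candidates at some stage. Suppose that for each $P\in\mathcal F$ there are at least $t$ items $w\notin P$ such that $P\cup\{w\}$ contains a member of $\mathcal F$ other than $P$. Then at least $t$ further tests are needed in the worst case.
\end{prop}
\begin{proof}
Give the negative answer only when the tested pair lies in every surviving member of $\mathcal F$. Then some member always survives, and members are eliminated only by positive tests. Let $P$ be the single survivor at the end. For each of the $t$ items $w$, some other member contained in $P\cup\{w\}$ was eliminated. The test that eliminated it lies in $P\cup\{w\}$ but not in $P$, so $w$ is its only item outside $P$. Different items $w$ therefore give different tests.
\end{proof}

The next procedure is that of \cite{FKW}, with an exact count of the last steps.

\begin{prop}\label{pairs}
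Suppose that a pure item is known, and that the unclassified items consist of $d'\ge1$ defective and $m'$ pure ones. Then $2d'-1+\lfloor m'/2\rfloor$ further tests suffice.
\end{prop}
\begin{proof}
We use induction on $d'+m'$. No test is needed if $m'=0$, and one is enough if $d'=m'=1$. Otherwise test two unclassified items together. A negative outcome lowers $m'$ by two, and the bound by one.

After a positive outcome, test one of the two items individually. Whatever the result, one defective item is identified. If $d'\ge2$, the bound has dropped by at least two. If $d'=1$, we have finished in two tests, which is within the bound because $m'\ge2$.
\end{proof}

\begin{prop}\label{identity}
Let $q=\lfloor d/(m-1)\rfloor$, and let $c_1,\dots,c_{m-1}$ be integers with sum $d-\delta$. Then
\[
\sum_i\binom{c_i}2=T(d,m-1)-q\delta+\sum_i\binom{c_i-q}2 .
\]
\end{prop}
\begin{proof}
Sum the identity
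\begin{equation}\label{shift}
\binom c2=qc-\binom{q+1}2+\binom{c-q}2
\end{equation}
over the $c_i$, and then over a balanced partition of $d$ into $m-1$ parts. In the second sum every part is $q$ or $q+1$, so the last term vanishes. Now subtract.
\end{proof}

\section{The general case}

We begin with the two adversaries. They give the same answers up to a certain moment, and we record this fact for use in Section \ref{window}.

\begin{thm}\label{adversary}
There are an item $u$ and graphs $G$, $G_0$, $G_1$ on $V$, with $G\subseteq G_0$ and $G\subseteq G_1$, such that:
\begin{enumerate}
\item[(i)] $G-u$ has no independent $(m+1)$-set;
\item[(ii)] $G_0$ has exactly one independent $m$-set, and $M^{[2]}(d,n)\ge e(G_0)$;
\item[(iii)] $G_1$ has exactly one independent $(m+1)$-set, and
\[
M^{[2]}(d,n)\ge e(G_1)+\lfloor m/2\rfloor+1 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Fix an optimal algorithm. We may assume that it never performs a test whose outcome follows from the earlier ones, so that both answers to each test are legitimate.

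Start by giving positive answers. As long as the graph of positive tests has an independent $(m+1)$-set, as it does initially, there are several candidates and the algorithm must go on. Hence there is a first test $\{u,v\}$ whose addition would destroy all such sets. Let $G$ be the graph of the preceding tests. Every independent $(m+1)$-set of $G$ contains $u$, which proves (i).

To obtain (ii), answer positively to $\{u,v\}$ and to all later tests, and let $G_0$ be the final graph.

To obtain (iii), return to the moment when $\{u,v\}$ is proposed and continue differently. Write $H$ for the current graph of positive tests and $K$ for the union of the negative tests. We maintain the following condition:
\begin{quote}
$(*)$\ \ $H$ has an independent $(m+1)$-set, every such set contains $K$, and $|K|\le m-1$.
\end{quote}
It holds at the start, when $H=G$ and $K=\emptyset$. While it holds there are at least two candidates, since we may delete from an independent $(m+1)$-set any item outside $K$.

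Let $\{x,y\}$ be the next test. If some independent $(m+1)$-set of $H$ does not contain $\{x,y\}$, answer positively. If all of them contain it and $|K\cup\{x,y\}|\le m-1$, answer negatively. Both answers preserve $(*)$. The algorithm must therefore eventually propose a test $\{x,y\}$ which lies in every independent $(m+1)$-set of $H$ and satisfies $|K\cup\{x,y\}|\ge m$. At least $e(H)+\lceil |K|/2\rceil$ tests precede this one, and $|K|$ is $m-1$ or $m-2$.

Choose an $m$-set $J$ with $K\subset J\subseteq K\cup\{x,y\}$. The independent $(m+1)$-sets of $H$ are exactly the sets $J\cup\{w\}$, where $w$ runs through some nonempty set $R$. Form $G_1$ from $H$ by joining all but one of the items of $R$ to a fixed item of $J$. Then $G_1$ has exactly one independent $(m+1)$-set, and
\[
e(G_1)=e(H)+|R|-1 .
\]

\noindent\textbf{Case 1: $|K|=m-1$.} The $|R|+1$ sets $K\cup\{w\}$ with $w\in R\cup(J\setminus K)$ are candidates. By Proposition \ref{swap}, at least $|R|$ further tests are needed, counting the pending one. The total is at least
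\[
e(H)+\lceil (m-1)/2\rceil+|R|=e(G_1)+\lfloor m/2\rfloor+1 .
\]

\noindent\textbf{Case 2: $|K|=m-2$.} Here $J=K\cup\{x,y\}$. Answer the pending test positively. The sets $K\cup\{z,w\}$ with $z\in\{x,y\}$ and $w\in R$ remain candidates. In each of them $z$ can be exchanged for one other item and $w$ for $|R|-1$ other items. By Proposition \ref{swap}, at least $|R|$ more tests are needed. The total is at least
\[
e(H)+\lceil (m-2)/2\rceil+1+|R|=e(G_1)+\lceil m/2\rceil+1 .
\]
In both cases (iii) holds.
\end{proof}

\begin{cor}\label{lower}
$M^{[2]}(d,n)\ge\max\{A,B\}$.
\end{cor}
\begin{proof}
Proposition \ref{unique} gives $e(G_0)\ge 2d+T(d,m-1)$ and $e(G_1)\ge 2(d-1)+T(d-1,m)$.
\end{proof}

All our upper bounds come from one family of algorithms.

\begin{thm}\label{upper}
Let $b_1,\dots,b_m$ be a partition of $d$ with $b_m\ge1$. Then
\begin{equation}\label{ub}
M^{[2]}(d,n)\le 2d+\sum_{i=1}^m\binom{b_i}2+\max\{b_1b_2,\ \lfloor m/2\rfloor-b_m\}.
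\end{equation}
\end{thm}
\begin{proof}
Split $V$ into groups $S_1,\dots,S_m$ with $|S_i|=b_i+1$, and take the groups in this order. In a group with items $w_0,\dots,w_b$, for $t=1,\dots,b$ in turn, test $w_t$ with each of $w_0,\dots,w_{t-1}$. Interrupt the process at the first negative outcome.

\medskip
\noindent\textbf{Case 1: all the outcomes are positive.} We have used $d+\sum\binom{b_i}2$ tests. Each of the $m$ groups contains at most one pure item, and hence exactly one. Of the $(b_1+1)(b_2+1)$ pairs meeting both $S_1$ and $S_2$, exactly one is pure, and we find it with at most $b_1b_2+b_1+b_2$ tests. For each $i\ge3$, the pure item of $S_i$ is then found with $b_i$ individual tests. The total is at most $2d+\sum\binom{b_i}2+b_1b_2$.

\medskip
\noindent\textbf{Case 2: a negative outcome occurs in $S_j$, at step $t$.} We now know two pure items among $w_0,\dots,w_t$. The other $t-1$ of these items are defective, because at most one of $w_0,\dots,w_{t-1}$ is pure. The number of tests spent on $S_j$ is at most
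\[
\binom{t+1}2=\binom{t-1}2+2(t-1)+1 .
\]

Each group $S_i$ with $i<j$ contains at most one pure item. Test $b_i$ of its items individually. If one of them is pure, the other $b_i$ items of the group are defective; otherwise the $b_i$ tested items are defective. Either way we have identified $b_i$ defective items, having spent $\binom{b_i}2+2b_i$ tests on $S_i$ in all.

So far we have identified $f=t-1+\sum_{i<j}b_i$ defective items, and $f\le d-1$ since $t\le b_j$. The unclassified items consist of $d-f$ defective ones and at most $m-2$ pure ones. Proposition \ref{pairs} deals with them in $2(d-f)-2+\lfloor m/2\rfloor$ tests. The total is at most
\[
2d-1+\lfloor m/2\rfloor+\sum_{i<j}\binom{b_i}2+\binom{t-1}2 .
\]
Finally, whether $j<m$ or $j=m$, we have
\[
\sum_{i<j}\binom{b_i}2+\binom{t-1}2\le\sum_{i<m}\binom{b_i}2+\binom{b_m-1}2=\sum_{i=1}^m\binom{b_i}2-b_m+1 .
\]
The total is therefore at most $2d+\sum\binom{b_i}2+\lfloor m/2\rfloor-b_m$, and \eqref{ub} follows.
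\end{proof}

\section{The case $m^3\ge 2n^2$}

\begin{thm}\label{many}
If $m^3\ge 2n^2$, or if $d<m$, then
\[
M^{[2]}(d,n)=2d-1+T(d-1,m)+\lfloor m/2\rfloor .
\]
\end{thm}
\begin{proof}
The lower bound is in Corollary \ref{lower}. For the upper bound, let $b_1\le\dots\le b_m$ be the balanced partition of $d$. Lowering $b_m$ by one gives a balanced partition of $d-1$, so
\[
\sum\binom{b_i}2=T(d-1,m)+b_m-1 .
\]
Thus the right-hand side of \eqref{ub} equals $B$ provided that $b_1b_2+b_m\le m/2$. If $d<m$, this holds because $b_1=0$ and $b_m=1$. If $m^3\ge2n^2$, it holds because
\[
b_1b_2+b_m\le(b_1+1)^2\le(n/m)^2\le m/2 .\qedhere
\]
\end{proof}

\begin{cor}\label{half}
$M^{[2]}(d,n)=\lfloor (n+3d)/2\rfloor-1$ whenever $1\le d<n/2$.
\end{cor}
\begin{proof}
Here $d<m$ and $T(d-1,m)=0$.
\end{proof}

This value equals $\lceil n/2\rceil+2d-3$ when $d=3$, and when $d=4$ and $n$ is even. It is smaller when $d=4$ and $n$ is odd, and for every $d\ge5$. For example, $M^{[2]}(4,11)=10$, while the conjecture of \cite{CSZ} predicts $11$.

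Notice that the formula remains valid for $n/3<d<n/2$. In this range $n-1$ tests would suffice if a pure item were available from the start, whereas Corollary \ref{half} gives up to about $5n/4$.

\section{The case $m^3\le d^2/2$}

\begin{thm}\label{few}
If $m^3\le d^2/2$, then
\[
M^{[2]}(d,n)=2d+T(d,m-1).
\]
\end{thm}
\begin{proof}
Again only the upper bound remains to be proved. Let $q=\lfloor d/(m-1)\rfloor$. Then $q+1>d/m\ge\sqrt{2m}$, and in particular $q\ge2$. Take a balanced partition of $d$ into $m-1$ parts. Split one part $p$ into $b_1=\lfloor p/2\rfloor$ and $b_2=\lceil p/2\rceil$, and call the other parts $b_3,\dots,b_m$. Since
\begin{equation}\label{merge}
\binom{b_1}2+\binom{b_2}2+b_1b_2=\binom{b_1+b_2}2 ,
\end{equation}
the right-hand side of \eqref{ub} equals $A$ provided that $b_1b_2+b_m\ge\lfloor m/2\rfloor$. This is clear for $m=2$. For $m\ge3$ we have
\[
b_1b_2+b_m\ge\frac{q^2-1}4+q\ge\frac{(q+1)^2}4>\frac m2 .\qedhere
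\]
\end{proof}

For $m=2$ the formula reads $2d+\binom d2=\binom n2-1$, in agreement with \cite{CSZ}.

\section{The case $d^2/2<m^3<2n^2$}\label{window}

In this range Corollary \ref{lower} is no longer sharp in general. To improve it we take a weighted average of the two adversaries, and use the fact that $G_0$ and $G_1$ share the subgraph $G$. The tool is Zykov's symmetrization \cite{Zykov}, applied to two graphs at once.

\begin{prop}\label{mixed}
Let $m\ge3$, $q=\lfloor d/(m-1)\rfloor$ and $0\le\lambda\le1$. Then for some integer $p\ge0$,
\[
M^{[2]}(d,n)\ge A-3q-1+\binom{p-q}2+\lambda\left(\left\lfloor\frac m2\right\rfloor-\frac{p^2}4\right).
\]
\end{prop}
\begin{proof}
Take $u,G,G_0,G_1$ from Theorem \ref{adversary}. Let $I_0$ be the independent $m$-set of $G_0$ and $I_1$ the independent $(m+1)$-set of $G_1$. Both are independent in $G$, and $u\in I_1$ by (i). Put
\[
X=I_0\setminus I_1,\qquad Y=I_1\setminus(I_0\cup\{u\}),\qquad Z=V\setminus(I_0\cup I_1).
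\]
Then $Z\cup X=V\setminus I_1$ and $Z\cup Y=V\setminus(I_0\cup\{u\})$, so each of these two sets has at least $d-1$ items. Let $H$ and $H'$ be the subgraphs of $G$ and $G_0$, respectively, induced by $X\cup Y\cup Z$. They satisfy:
\begin{enumerate}
\item[(a)] $H\subseteq H'$, and the sets $X$ and $Y$ are independent in $H$;
\item[(b)] $H$ has no independent $(m+1)$-set, and $H'[Z]$ has no independent $m$-set.
\end{enumerate}
By Theorem \ref{adversary} and Proposition \ref{unique}, $M^{[2]}(d,n)$ is at least each of
\[
2d-1+\lfloor m/2\rfloor+e(H[Z\cup X])\qquad\text{and}\qquad 2d+e(H'[Z\cup Y]).
\]
Writing $\Phi=\lambda\, e(H[Z\cup X])+(1-\lambda)\,e(H'[Z\cup Y])$, we obtain
\begin{equation}\label{phi}
M^{[2]}(d,n)\ge 2d-1+\lambda\lfloor m/2\rfloor+\Phi .
\end{equation}

We now modify $H$ and $H'$, keeping (a) and (b) and never increasing $\Phi$. Call two items of $Z$ \emph{twins} if they have the same closed neighbourhood in $H$ and also the same closed neighbourhood in $H'$. This divides $Z$ into classes, each a clique of both graphs. In either graph, two classes are joined completely or not at all.

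Suppose that two classes $C$ and $C'$ are joined in $H$, and hence in $H'$. Consider the contribution to $\Phi$ of the edges from a single item to the vertices outside $C\cup C'$. Name the classes so that this contribution is no larger for an item of $C$ than for an item of $C'$. In both graphs, replace the neighbours of each item of $C'$ outside $C\cup C'$ by those of the items of $C$. This does not increase $\Phi$, and it preserves (a). It also preserves (b): an independent set of either new graph has at most one item in $C\cup C'$, and replacing this item by an item of $C$ gives an independent set of the old graph. The classes $C$ and $C'$ have merged, and no class has split.

After finitely many such steps we are left with $\ell$ classes, no two of them joined in $H$. By (b), $\ell\le m$. Add $m-\ell$ empty classes. If $\ell=m$, then by (b) two of the classes are joined in $H'$; if $\ell<m$, some class is empty. In either case we can number the classes $C_1,\dots,C_m$ so that $C_1\cup C_2$ is a clique of $H'$. Let $p=|C_1|+|C_2|$.

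We claim that the items of $X$ can be added to the classes, at most one to each, so that every enlarged class is a clique of $H$. Choose one item from each nonempty class. Together with $X$, these items induce a bipartite subgraph of $H$ with $\ell+|X|$ vertices and independence number at most $m$. By K\"onig's theorem it has a matching with at least $\ell+|X|-m$ edges. Add each matched item of $X$ to the class of its partner. At most $m-\ell$ items of $X$ are unmatched, and we place them in distinct empty classes. This proves the claim.

Let $x_1,\dots,x_m$ be the sizes of the enlarged classes, and let $y_1,\dots,y_m$ be the sizes obtained in the same way with $Y$ in place of $X$. Since $|C_1||C_2|\le p^2/4$, equation \eqref{merge} gives the first of the two inequalities
\begin{align*}
e(H[Z\cup X])&\ge\binom p2-\frac{p^2}4+\sum_{i\ge3}\binom{x_i}2,\\
e(H'[Z\cup Y])&\ge\binom p2+\sum_{i\ge3}\binom{y_i}2 ,
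\end{align*}
and the second holds because $C_1\cup C_2$ is a clique of $H'$. Each of the sequences $p,x_3,\dots,x_m$ and $p,y_3,\dots,y_m$ has $m-1$ terms and sum at least $d-3$. Proposition \ref{identity} therefore yields
\[
\Phi\ge T(d,m-1)-3q+\binom{p-q}2-\frac{\lambda p^2}4 .
\]
Substituting this in \eqref{phi} completes the proof.
\end{proof}

\begin{thm}\label{transition}
Suppose that $d^2/2<m^3<2n^2$, and let $s=d/m$. Then
\begin{align*}
M^{[2]}(d,n)&=A+\tfrac12\left(\sqrt{2m}-s\right)^2+O(n^{1/3})\\
&=B+\left(s-\sqrt{m/2}\right)^2+O(n^{1/3}),
\end{align*}
where the implied constants are absolute.
\end{thm}
\begin{proof}
Let $\rho=\sqrt{2m}$ and $q=\lfloor d/(m-1)\rfloor$. The hypothesis says that
\[
\rho/2-1<s<\rho .
\]
Hence $q=s+O(1)$, and $\rho=O(n^{1/3})$. Each $m$ allows only finitely many values of $d$, so we may assume that $m$ is large.

We first prove the lower bound in the first formula. Apply Proposition \ref{mixed} with $\lambda=\min\{1,\,2(\rho-s)/\rho\}$. It gives $M^{[2]}(d,n)\ge A+h(p)-O(\rho)$ for some $p$, where
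\[
h(x)=\tfrac12\left(x-q-\tfrac12\right)^2+\tfrac\lambda4\left(\rho^2-x^2\right).
\]
Our choice of $\lambda$ gives $\lambda\rho/2=\rho-s+O(1)$, and so $h'(\rho)=O(1)$. Moreover $h''=1-\lambda/2\ge1/2$. It follows that
\[
h(p)\ge h(\rho)-h'(\rho)^2=\tfrac12(\rho-s)^2-O(\rho).
\]

For the reverse inequality, let $b_1=b_2=\lceil\rho/2\rceil$ and $p=b_1+b_2$. Take a balanced partition of $d$ into $m-1$ parts and replace one part by $p$. Restore the sum $d$ by changing $O(\rho)$ distinct other parts by one each, which is possible since $m$ is large. Call the parts other than $p$ by the names $b_3,\dots,b_m$. They lie between $q-1\ge1$ and $q+2$, and only $O(\rho)$ of them differ from both $q$ and $q+1$. As $b_1b_2\ge m/2$, Theorem \ref{upper}, equation \eqref{merge} and Proposition \ref{identity} give
\[
M^{[2]}(d,n)\le 2d+\binom p2+\sum_{i\ge3}\binom{b_i}2=A+\binom{p-q}2+O(\rho).
\]
Since $p-q=\rho-s+O(1)$, the first formula follows.

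It remains to compare $A$ with $B$. We have $qm-(q+1)\le d-1<(q+1)m$. Thus a balanced partition of $d-1$ into $m$ parts has at most $q+1$ parts equal to $q-1$, and all its other parts equal $q$ or $q+1$. By \eqref{shift},
\begin{align*}
T(d-1,m)&=q(d-1)-m\binom{q+1}2+O(\rho),\\
T(d,m-1)&=qd-(m-1)\binom{q+1}2 .
\end{align*}
Hence $A-B=(s^2-m)/2+O(\rho)$, and the second formula follows from the first.
\end{proof}

\begin{cor}\label{sharp}
Let $2^{-1/3}<c<2^{1/3}$, and let $n\to\infty$ with $m\sim c\,n^{2/3}$. Then
\begin{align*}
M^{[2]}(d,n)-A&\sim\tfrac12\left(\sqrt{2c}-1/c\right)^2n^{2/3},\\
M^{[2]}(d,n)-B&\sim\left(1/c-\sqrt{c/2}\right)^2n^{2/3},
\end{align*}
and both coefficients are positive.
\end{cor}
\begin{proof}
Theorem \ref{transition} applies for large $n$, with $s\sim n^{1/3}/c$.
\end{proof}

Consequently the constant $2$ in Theorem \ref{many} cannot be lowered, and the constant $1/2$ in Theorem \ref{few} cannot be raised.

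For small parameters the general bounds may still meet inside the window. For example, Corollary \ref{lower} and the partition $1,1,1,1$ give $M^{[2]}(4,8)=9$. On the other hand, they give only $67\le M^{[2]}(25,37)\le68$. We have shown that the best algorithm of Theorem \ref{upper} is optimal outside the window, and within $O(n^{1/3})$ tests of optimal inside it. We have not been able to remove this error term, but we expect that it can be removed.

\begin{conj}
For all $d\ge1$ and $n\ge d+2$, the number $M^{[2]}(d,n)$ is the minimum of the right-hand side of \eqref{ub} over all partitions $b_1,\dots,b_m$ of $d$ with $b_m\ge1$.
\end{conj}

\end{document}
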